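# Sharp complexity of the Itoh–Abe discrete gradient scheme for smoothed total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of the Itoh–Abe discrete gradient method for total variation denoising depends on the smoothing parameter $\epsilon$. With time step $\tau$, the worst-case number of sweeps needed to halve an energy gap of at most $E$ is, up to absolute constants,
$$\frac1\tau+\frac{\tau}{\epsilon}\left(\epsilon^{1/3}+\min\{1,\sqrt E\}\right).$$
The upper bound holds for every image, resolution and ordering of the pixels. Near the minimizer, the best time step thus gives $\mathcal O(\epsilon^{-1/3})$ sweeps, where the known bound was $\mathcal O(\epsilon^{-1/2})$. A fixed four-pixel image attains the exponent $1/3$, although for almost every image the asymptotic exponent is at most $1/4$. A three-pixel image shows that, far from the minimizer, no fixed time step improves on $\epsilon^{-1/2}$.

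## 1 Introduction

A common way to make the total variation (TV) denoising energy of [16] differentiable is to replace $|\nabla u|$ by $\sqrt{|\nabla u|^2+\epsilon}$. The resulting energy $V$ has condition number of order $\epsilon^{-1/2}$, so its gradient flow
$$\dot{\mathbf u}=-\nabla V(\mathbf u)$$
is stiff. Discrete gradient schemes dissipate $V$ for every time step, and were applied to such problems in [4]. In [14], Ringholm, Lazić and Schönlieb use the derivative-free scheme of Itoh and Abe [6] on the smoothed TV and Euler's elastica energies.

Their theory and experiments suggest different dependences on $\epsilon$. For TV denoising, [14, Theorem 3 and Lemma 1] bound the number of sweeps per halving of the energy gap by $\mathcal O(1/\tau+\tau/\epsilon)$. This is at best $\mathcal O(\epsilon^{-1/2})$, as for gradient descent. In the elastica test of [14, Table 3], however, the number of sweeps grows only from 42 to 376 as $\epsilon$ falls from $10^{-4}$ to $10^{-8}$, roughly like $\epsilon^{-1/4}$. Robustness to stiffness is also observed for TV denoising in [2], whose general estimates give no better exponent. One is led to ask whether large time steps really change the exponent of $\epsilon$, and if so, to what value.

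There is a reason to expect $1/4$. On quadratics, the scheme is a form of successive over-relaxation (SOR) [10], and SOR can replace the condition number by its square root for consistently ordered matrices [19]. Similar results hold for matrices with non-positive off-diagonal entries [7, 17]. Neither theory covers isotropic TV, which couples pixels in triangles with coefficients of either sign. Moreover, the classical extension to nonlinear problems [12] concerns only asymptotic rates. The same difficulty is known for the Heavy-ball method, which does not accelerate on all smooth strongly convex functions [3], but does admit improved halving times that depend on higher derivatives and on the initial gap [13].

We answer the question for TV denoising, which is the elastica model with zero curvature weight. Theorem 1 gives matching bounds in the smoothing parameter, the time step and the energy gap. To our knowledge, it contains the first proof that the scheme improves on the exponent $1/2$ for this problem. The results describe this particular scheme; Nesterov's method attains the exponent $1/4$ globally [11].

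Section 2 introduces the algorithm and states the main theorem. The upper bound is proved in section 3. Section 4 treats rates at the minimizer, and section 5 constructs slow starting points and completes the proof. Section 6 lists what remains open.

## 2 The discrete gradient method for TV denoising

Consider an $n_x\times n_y$ image with $n$ pixels. For a pixel $p=(i,j)$, let
$$D_p\mathbf u=(u_{ij}-u_{i-1,j},\;u_{ij}-u_{i,j-1}),$$
where a difference that leaves the grid is set to zero. Given data $\mathbf g\in\mathbb R^n$ and $0<\epsilon\le1$, we minimize
$$V(\mathbf u)=\frac12\|\mathbf u-\mathbf g\|^2+\sum_p\phi(D_p\mathbf u),\qquad \phi(x)=\sqrt{|x|^2+\epsilon}.$$
Other weights and pixel sizes reduce to this case by rescaling $\mathbf u$, $\mathbf g$, $\epsilon$ and the time step. The minimizer is $\mathbf u^*$, and we write $\delta=\sqrt\epsilon$.

The stencil of $p$ consists of $p$ and its backward neighbours, and $|\mathbf v|_p$ is the Euclidean norm of $\mathbf v$ on this stencil. Each pixel lies in at most three stencils, so $\sum_p|\mathbf v|_p^2\le3\|\mathbf v\|^2$. With $\nu(x)=\nabla\phi(x)=x/\phi(x)$, we have
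$$\nabla^2\phi=\frac{I-\nu\nu^T}{\phi},\qquad \|\nabla^2\phi\|\le\frac1\delta,\qquad \|\nabla^3\phi\|+\|\nabla^2\log\phi\|\le\frac C\epsilon. \tag{2.1}$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Constants written $c_g$ and $C_g$ may depend on the grid and the data.

### 2.1 The algorithm

Fix $\tau>0$ and number the pixels $1,\dots,n$ in any fixed order.

**Algorithm 1 (one sweep).** Set $\mathbf v=\mathbf u^k$. For $j=1,\dots,n$, solve
$$\beta_j^k=-\tau\,\frac{V(\mathbf v+\beta_j^k\mathbf e_j)-V(\mathbf v)}{\beta_j^k}$$
and replace $\mathbf v$ by $\mathbf v+\beta^k_j\mathbf e_j$. Then set $\mathbf u^{k+1}=\mathbf v$.

At $\beta_j^k=0$, the quotient is read as a derivative. Equivalently,
$$-\frac{\beta_j^k}{\tau}=\int_0^1\partial_jV\Big(\mathbf u^k+\sum_{i<j}\beta_i^k\mathbf e_i+t\beta_j^k\mathbf e_j\Big)\,\mathrm dt. \tag{2.2}$$
The right-hand side is increasing in $\beta_j^k$, so the sweep is a well-defined smooth map. With $E_k=V(\mathbf u^k)-V(\mathbf u^*)$, it has the dissipation property
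$$E_k-E_{k+1}=\|\boldsymbol\beta^k\|^2/\tau. \tag{2.3}$$

### 2.2 Convergence

We first recall the argument of [14]. Applying (2.1) to (2.2), stencil by stencil, gives
$$\|\nabla V(\mathbf u^k)\|\le C(\tau^{-1}+\delta^{-1})\|\boldsymbol\beta^k\|. \tag{2.4}$$
Strong convexity gives $E_k\le\frac12\|\nabla V(\mathbf u^k)\|^2$, and hence
$$E_k\le C\Big(\frac1\tau+\frac\tau\epsilon\Big)(E_k-E_{k+1}). \tag{2.5}$$
In particular, $\mathbf u^k\to\mathbf u^*$ geometrically. All series below therefore converge absolutely, and
$$\Sigma:=\sum_{k\ge0}\|\boldsymbol\beta^k\|^2=\tau E_0.$$

**Definition 1.** The halving time $N(\epsilon,\tau,E)$ is the least $k\ge1$ such that $E_k\le E_0/2$ for every grid, all data, every ordering and every starting point with $E_0\le E$.

**Theorem 1.** *Let*
$$\Gamma(\epsilon,E)=\frac{\epsilon^{1/3}+\min\{1,\sqrt E\}}{\epsilon}.$$
*There is an absolute constant $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $\tau>0$ and $E>0$,*
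$$c\Big(\frac1\tau+\tau\,\Gamma(\epsilon,E)\Big)\le N(\epsilon,\tau,E)\le C\Big(\frac1\tau+\tau\,\Gamma(\epsilon,E)\Big).$$
*The upper bound holds for all $\epsilon\le1$.*

***Remark:*** The best time step has order $\Gamma^{-1/2}$, and gives a halving time of order
$$\epsilon^{-1/3}+\min\{1,E^{1/4}\}\,\epsilon^{-1/2}.$$
Thus (2.5) is sharp for every $\tau$ when $E$ has order one. The optimal halving time decreases with the gap until $E$ reaches $\epsilon^{2/3}$.

## 3 Effect of the energy gap on the complexity

The estimate (2.5) considers one sweep at a time. We instead pair the scheme with $\mathbf u^k-\mathbf u^*$ and sum over all sweeps, as in the multiplier method for damped wave equations [8]. This exposes a cancellation between sweeps.

### 3.1 Bregman distances

Let $B(x,y)=\phi(x)-\phi(y)-\nu(y)\cdot(x-y)$. Define
$$R=\epsilon^{1/3},\qquad \ell(x)=\log\min\{\phi(x),R\},\qquad G(x)=(\nu(x),\ell(x))\in\mathbb R^3.$$

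**Lemma 1.** *For all $x,y,y'\in\mathbb R^2$,*
$$|\nu(x)-\nu(y)|^2\le 2B(x,y)/\phi(x), \tag{3.1}$$
$$|G(x)-G(y)|^2\le 4\epsilon^{-1}\min\{\phi(y),R\}\,B(x,y), \tag{3.2}$$
$$|x-y|^2/\phi(x)^2\le 2\epsilon^{-1}\phi(y)\,B(y,x), \tag{3.3}$$
$$|\nu(y)-\nu(x)|\,|G(y')-G(y)|\le 2\delta^{-1}\big(B(y,x)+B(y',y)\big). \tag{3.4}$$

*Proof.* Let $\hat x=(x,\delta)/\phi(x)$, a unit vector in $\mathbb R^3$. A direct computation gives
$$B(x,y)=\phi(x)(1-\hat x\cdot\hat y)=\tfrac12\phi(x)|\hat x-\hat y|^2.$$
The first two components of $\hat x-\hat y$ give (3.1).

Put $s=\min\{\phi(x),R\}$ and $t=\min\{\phi(y),R\}$. The third component gives
$$2B(x,y)\ge\epsilon s\Big(\frac1s-\frac1t\Big)^2=\frac\epsilon t\,\frac{(s-t)^2}{st}\ge\frac\epsilon t\log^2\frac st.$$
Adding (3.1) and using $1/\phi(x)\le1/\delta\le t/\epsilon$, we obtain (3.2).

Next,
$$|\hat x-\hat y|\ge|\hat x\times\hat y|\ge\frac{\delta|x-y|}{\phi(x)\phi(y)},$$
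which gives (3.3).

Finally, by (3.1) and (3.2), the square of the left-hand side of (3.4) is at most $8\epsilon^{-1}B(y,x)B(y',y)$, because the factors $\phi(y)$ cancel. ∎

The next lemma controls the movement of the iterates on all time scales. Let
$$Q(m)=\sum_{k\ge0}\big\langle\nabla V(\mathbf u^{k+m})-\nabla V(\mathbf u^k),\,\mathbf u^{k+m}-\mathbf u^k\big\rangle.$$
Since $(\nu(x)-\nu(y))\cdot(x-y)=B(x,y)+B(y,x)$, we have
$$\sum_{k,p}B(D_p\mathbf u^{k+m},D_p\mathbf u^k)\le Q(m). \tag{3.5}$$

**Lemma 2.** *The iterates of Algorithm 1 satisfy $\sum_{m=1,2,4,\dots}Q(m)/m\le C(\tau^{-1}+\delta^{-1})\Sigma$.*

*Proof.* For $k\in\mathbb Z$, put $\mathbf d^k=\mathbf u^{|k|}-\mathbf u^*$ and $\mathbf f^k=\nabla V(\mathbf u^{|k|})$. Extending the sum $Q(m)$ to $k\in\mathbb Z$ adds only non-negative terms, by convexity. Parseval's identity then gives
$$Q(m)\le\frac1{2\pi}\int_{-\pi}^{\pi}|e^{im\omega}-1|^2\,\|\hat{\mathbf f}(\omega)\|\,\|\hat{\mathbf d}(\omega)\|\,\mathrm d\omega.$$
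With $t=|e^{i\omega}-1|$,
$$\sum_{m=1,2,4,\dots}\frac{|e^{im\omega}-1|^2}{m}\le\sum_{m=1,2,4,\dots}\min\{mt^2,4/m\}\le8t.$$
By the Cauchy–Schwarz inequality, the sum in the lemma is at most
$$8\Big(\sum_{k\in\mathbb Z}\|\mathbf f^k\|^2\Big)^{1/2}\Big(\sum_{k\in\mathbb Z}\|\mathbf d^{k+1}-\mathbf d^k\|^2\Big)^{1/2},$$
and (2.4) finishes the proof. ∎

### 3.2 The upper bound

**Theorem 2.** *For every grid, all data, every ordering and every starting point,*
$$\sum_{k\ge0}E_k\le C\Big(\frac1\tau+\tau\,\Gamma(\epsilon,E_0)\Big)E_0.$$

*Proof.* If $E_0\ge1$, sum (2.5). Assume that $0<E_0<1$, and put
$$\Gamma=\Gamma(\epsilon,E_0),\quad T=\frac1\tau+\tau\Gamma,\quad r=\sqrt{2E_0},\quad \mathbf d^k=\mathbf u^k-\mathbf u^*.$$
Write $x_p^k=D_p\mathbf u^k$ and $x_p^*=D_p\mathbf u^*$. Since $\nabla V(\mathbf u^*)=0$,
$$E_k=\tfrac12\|\mathbf d^k\|^2+\sum_pB(x_p^k,x_p^*).$$
Hence $\|\mathbf d^k\|\le r$, and $\sum_kE_k\le W$, where
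$$W=\sum_k\langle\nabla V(\mathbf u^k),\mathbf d^k\rangle=\sum_k\|\mathbf d^k\|^2+\sum_{k,p}\big(B(x_p^k,x_p^*)+B(x_p^*,x_p^k)\big).$$

Call a quantity *admissible* if its absolute value is at most $C(TE_0+\sqrt{TE_0W})$. We show that $W$ is at most $W/2$ plus an admissible quantity. As $W$ is finite, this gives $W\le CTE_0$. We use repeatedly that
$$\Gamma\Sigma\le TE_0,\qquad 1\le\sqrt\Gamma\le T,\qquad R^{-2}+(R+r)/\epsilon\le C\Gamma.$$

*Step 1: expansion of the scheme.* Let $L_p(x)$ be the strictly lower triangular part of $D_p^T\nabla^2\phi(x)D_p$ plus half of its diagonal. Taylor expansion of (2.2) gives
$$-\Big(\frac1\tau+\frac12\Big)\boldsymbol\beta^k=\nabla V(\mathbf u^k)+\sum_pL_p(x_p^k)\boldsymbol\beta^k+\sum_p\mathbf r_p^k.$$
Here $\mathbf r_p^k$ is supported on the stencil of $p$, and $\|\mathbf r_p^k\|\le C|\boldsymbol\beta^k|_p^2/\epsilon$ by (2.1).

Pair this identity with $\mathbf d^k$ and sum over $k$. The left-hand side is admissible, because
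$$-2\sum_k\langle\boldsymbol\beta^k,\mathbf d^k\rangle=\|\mathbf d^0\|^2+\Sigma\le(2+\tau)E_0.$$
The remainders contribute at most $Cr\Sigma/\epsilon$, which is also admissible. It remains to bound $\sum_{k,p}\langle L_p(x_p^k)\boldsymbol\beta^k,\mathbf d^k\rangle$.

*Step 2: the non-constant part of the error.* Let $\mathbf 1$ be the vector of ones. We have $|\mathbf d^k-d_p^k\mathbf 1|_p=|x_p^k-x_p^*|$. Replacing $\mathbf d^k$ by $d^k_p\mathbf 1$ therefore changes the $(k,p)$ term by at most $C|\boldsymbol\beta^k|_p|x_p^k-x_p^*|/\phi(x_p^k)$. We claim that
$$\frac{|x_p^k-x_p^*|^2}{\phi(x_p^k)^2}\le C\Gamma\big(|\mathbf d^k|_p^2+B(x_p^*,x_p^k)\big).$$
This is immediate if $\phi(x_p^k)\ge R$. Otherwise $\phi(x_p^*)\le R+Cr$, and the claim follows from (3.3). The total change is thus at most $C\sqrt{\Gamma\Sigma W}$, which is admissible.

*Step 3: the constant part.* Since $L_p+L_p^T=D_p^T\nabla^2\phi\,D_p$ and $D_p\mathbf 1=0$, we have $\langle L_p\mathbf 1,\mathbf 1\rangle=0$. On the stencil, the entries of $\boldsymbol\beta-\beta_p\mathbf 1$ are zero or minus the components of $D_p\boldsymbol\beta$. By (2.1),
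$$\langle L_p(x)\boldsymbol\beta,\mathbf 1\rangle=q_p(\nu(x))\cdot\frac{D_p\boldsymbol\beta}{\phi(x)},$$
where $q_p$ is a pair of quadratic polynomials with coefficients bounded by an absolute constant.

Now $\mathrm dx/\phi=\mathrm d\nu+\nu\,\mathrm d\log\phi$, and $\log\phi-\ell$ is Lipschitz with constant $1/R$. Put $F_p=(q_p(\nu),\,q_p(\nu)\cdot\nu)$. Another Taylor expansion gives
$$\langle L_p(x_p^k)\boldsymbol\beta^k,\mathbf 1\rangle=F_p(x_p^k)\cdot\big(G(x_p^{k+1})-G(x_p^k)\big)+\mathcal O\Big(\frac{|\boldsymbol\beta^k|_p}{R}+\frac{|\boldsymbol\beta^k|_p^2}{\epsilon}\Big).$$
After multiplication by $d_p^k$ and summation, the error is at most $C(\sqrt{\Gamma\Sigma W}+\Gamma\Sigma)$, which is admissible.

Set
$$F_p^k=F_p(x_p^k)-F_p(x_p^*),\qquad G_p^k=G(x_p^k)-G(x_p^*).$$
The function $F_p$ is bounded, and is Lipschitz as a function of $\nu$. So (3.1) and (3.2) give
$$\sum_p|F_p^k|^2\le CE_k/\delta,\qquad\sum_p|G_p^k|^2\le C\Gamma E_k. \tag{3.6}$$
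The part with the constant coefficient $F_p(x_p^*)$ can be summed by parts:
$$\sum_kd_p^k(G_p^{k+1}-G_p^k)=-d_p^0G_p^0-\sum_k\beta_p^kG_p^{k+1}.$$
By (3.6), it contributes at most $C(\sqrt\Gamma E_0+\sqrt{\Gamma\Sigma W})$, which is admissible. What remains is $I(1)$, where
$$I(m)=\frac1m\sum_{k,p}y_p^k\cdot(G_p^{k+m}-G_p^k),\qquad y_p^k=d_p^kF_p^k.$$

*Step 4: dyadic coarsening.* We compare sums on successive time scales, as in the construction of the Young integral [18]. Let $\Lambda=1+\log(1/\delta)$. Any two values of $G$ differ by at most $C\Lambda$, and (3.6) gives $\sum_p|y_p^k|\le CE_k/\sqrt\delta$. Hence
$$|I(m)|\le\frac{C\Lambda W}{m\sqrt\delta}.$$
There is therefore a power of two $m_*$, with $\log_2m_*\le C\Lambda$, such that $|I(m_*)|\le W/2$.

Shifting the summation index gives
$$\begin{aligned}
I(m)-I(2m)={}&\frac1{2m}\sum_p\sum_{k<m}y_p^k\cdot(G_p^{k+m}-G_p^k)\\
&+\frac1{2m}\sum_{k,p}(d_p^{k+m}-d_p^k)\,F_p^{k+m}\cdot(G_p^{k+2m}-G_p^{k+m})\\
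&+\frac1{2m}\sum_{k,p}d_p^k\,(F_p^{k+m}-F_p^k)\cdot(G_p^{k+2m}-G_p^{k+m}).
\end{aligned}$$
In absolute value, the first term is at most $C\Lambda E_0/\sqrt\delta$. The second is at most $C\Lambda\sqrt{\Sigma W/\delta}$, by (3.6) and $\sum_k\|\mathbf d^{k+m}-\mathbf d^k\|^2\le m^2\Sigma$. Since
$$\Lambda^2\delta^{-1/2}\le C\delta^{-2/3}\le C\sqrt\Gamma,$$
both remain admissible after summation over the powers of two below $m_*$.

By (3.4) and (3.5), the third term is at most $CrQ(m)/(m\delta)$. By Lemma 2, its sum over these scales is at most $C(r/\delta+\tau r/\epsilon)E_0$. This is admissible, because $r\le\sqrt2$ implies $r/\delta\le C\sqrt\Gamma$. Thus $I(1)-I(m_*)$ is admissible, and the proof is complete. ∎

Since $E_k$ decreases, $(k+1)E_k\le\sum_jE_j$, and the upper bound of Theorem 1 follows. It also yields a global improvement if the gap is kept small by reducing $\epsilon$ gradually. Write $V_{\rm TV}$ for the energy with $\epsilon=0$.

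**Corollary 1.** *Start from $\mathbf g$. For $j=0,\dots,J$, perform $\lceil C/\tau_j\rceil$ sweeps with smoothing parameter $\epsilon_j=4^{-j}$ and time step $\tau_j=n^{-1/4}\epsilon_j^{3/8}$, where $C$ is a sufficiently large absolute constant. This takes $\mathcal O(n^{1/4}\epsilon_J^{-3/8})$ sweeps, and the result satisfies $V_{\rm TV}(\mathbf u)-\min V_{\rm TV}\le2n\sqrt{\epsilon_J}$.*

*Proof.* We claim that stage $j$ starts with a gap of at most $4n2^{-j}$. For $j=0$, this follows from $\|\nabla V(\mathbf g)\|^2\le8n$. Since $\Gamma(\epsilon_j,4n2^{-j})\le3\tau_j^{-2}$, stage $j$ reduces the gap to at most $n2^{-j}$. Passing to $\epsilon_{j+1}$ lowers the energy everywhere by an amount in $[0,n2^{-j-1}]$, which proves the claim for $j+1$. Finally, $0\le V-V_{\rm TV}\le n2^{-J}$ at the last stage. ∎

## 4 Convergence rates at the minimizer

Let $A=\nabla^2V(\mathbf u^*)$, and define the skew-symmetric matrix $K$ by $K_{ij}=\operatorname{sgn}(i-j)A_{ij}$. By (2.2), the derivative of the sweep at $\mathbf u^*$ is
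$$M=\big(\tfrac2\tau I+K+A\big)^{-1}\big(\tfrac2\tau I+K-A\big).$$
With $\rho$ its spectral radius, we measure the asymptotic cost by $N_{\rm loc}=1/(1-\rho^2)$.

Letting the starting point tend to $\mathbf u^*$ in Definition 1 shows that $M^N$ at least halves the squared $A$-norm. Hence $\rho^{2N}\le1/2$, and Bernoulli's inequality gives
$$N(\epsilon,\tau,E)\ge N_{\rm loc}/2. \tag{4.1}$$

The eigenvalues of $M$ are $\lambda=(\zeta-1)/(\zeta+1)$, where $\zeta$ runs over the eigenvalues of $H=A^{-1/2}(\frac2\tau I+K)A^{-1/2}$. Let $\mathbf z\in\mathbb C^n$ be a unit eigenvector of $M$, and put $\alpha=\mathbf z^*A\mathbf z\ge1$. Then $\zeta=(2/\tau+\mathbf z^*K\mathbf z)/\alpha$, so $0<\operatorname{Re}\zeta\le2/\tau$ and
$$\frac1{1-|\lambda|^2}=\frac{|1+\zeta|^2}{4\operatorname{Re}\zeta}=\frac12+\frac1{2\alpha\tau}+\frac\tau8\Big(\alpha+\frac{|\mathbf z^*K\mathbf z|^2}{\alpha}\Big). \tag{4.2}$$
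Estimating SOR through such quadratic forms is classical; see [5].

Since $A\mathbf 1=\mathbf 1$, we have $\operatorname{tr}H=\frac2\tau\operatorname{tr}A^{-1}\ge2/\tau$. Some $\zeta$ therefore has real part at least $2/(n\tau)$, and
$$N_{\rm loc}\ge\frac1{2n\tau}. \tag{4.3}$$

### 4.1 Generic images

**Lemma 3.** *Let $s_p=\phi(D_p\mathbf u^*)$. For every ordering,*
$$N_{\rm loc}\le C\Big(\frac1\tau+\tau\Gamma_*\Big),\qquad\Gamma_*=1+\max_p\frac{s_p}{s_p^3+\epsilon}.$$

*Proof.* The eigenvalues of $\nabla^2\phi(D_p\mathbf u^*)$ are $1/s_p$ and $\epsilon/s_p^3$. Hence
$$c\sum_p(1+\epsilon s_p^{-3})|D_p\mathbf z|^2\le\alpha\le1+C\max_ps_p^{-1}\le C\Gamma_*,$$
where the last step uses $s^3+\epsilon\le2s^2$ for $\delta\le s\le1$.

The contribution $K_p$ of stencil $p$ to $K$ has norm at most $C/s_p$ and satisfies $\mathbf 1^TK_p\mathbf 1=0$. Splitting off $z_p\mathbf 1$ gives $|\mathbf z^*K_p\mathbf z|\le C|\mathbf z|_p|D_p\mathbf z|/s_p$. Thus
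$$|\mathbf z^*K\mathbf z|^2\le C\sum_ps_p^{-2}|D_p\mathbf z|^2\le C\Gamma_*\alpha,$$
and (4.2) gives the result. ∎

The function $s/(s^3+\epsilon)$ is largest when $s$ has order $\epsilon^{1/3}$. To see when this occurs, let $\bar{\mathbf u}$ minimize $V_{\rm TV}$. It is characterized by
$$\mathbf g-\bar{\mathbf u}=\sum_pD_p^T\xi_p,\qquad|\xi_p|\le1,\qquad\xi_p\cdot D_p\bar{\mathbf u}=|D_p\bar{\mathbf u}|. \tag{4.4}$$
Since $0\le V-V_{\rm TV}\le n\delta$,
$$\tfrac12\|\mathbf u^*-\bar{\mathbf u}\|^2+\sum_p\big(|D_p\mathbf u^*|-\xi_p\cdot D_p\mathbf u^*\big)=V_{\rm TV}(\mathbf u^*)-V_{\rm TV}(\bar{\mathbf u})\le n\delta. \tag{4.5}$$

**Theorem 3.** *Fix a grid with $n\ge2$. For almost every $\mathbf g$, all sufficiently small $\epsilon$ (depending on $\mathbf g$), every $\tau$ and every ordering,*
$$N_{\rm loc}\le C_g\big(\tau^{-1}+\tau\epsilon^{-1/2}\big).$$
*For all $\mathbf g$ near a constant image, the reverse inequality holds with a constant $c_g$.*

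*Proof.* We use the following theorem of Drusvyatskiy and Lewis [1]. If $f$ is proper and convex, then for almost every $\mathbf g$, any minimizer $\bar{\mathbf u}$ of $f-\langle\mathbf g,\cdot\rangle$ has $\mathbf g$ in the relative interior of $\partial f(\bar{\mathbf u})$.

Apply this to $f(\mathbf u)=\frac12\|\mathbf u\|^2+\sum_p|D_p\mathbf u|$. Relative interiors of convex sets commute with linear maps [15, Theorem 6.6]. We may therefore choose $|\xi_p|<1$ in (4.4) whenever $D_p\bar{\mathbf u}=0$. For these $p$, (4.5) gives $s_p\le C_g\delta$. For all other $p$, it gives $s_p\ge c_g$ once $\epsilon$ is small. Hence $\Gamma_*\le C_g/\delta$, and Lemma 3 applies.

The map $(\xi_p)\mapsto\sum_pD_p^T\xi_p$ is onto the images of mean zero. If $\mathbf g$ is near a constant, (4.4) therefore holds with $\bar{\mathbf u}$ constant and all $|\xi_p|<1$. Then every $s_p\le C_g\delta$, so every $A_{ii}\ge c_g/\delta$. As in Kahan's bound [7], the two factors of $M$ are triangular, and
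$$\det M=\prod_i\frac{2-\tau A_{ii}}{2+\tau A_{ii}}.$$
Thus $\rho$ is at least the smallest modulus of these quotients, which gives $N_{\rm loc}\ge\frac\tau8\min_iA_{ii}$. Together with (4.3), this proves the last claim. ∎

### 4.2 An image with exponent 1/3

**Theorem 4.** *On the $2\times2$ grid, let*
$$(g_{11},g_{12},g_{21},g_{22})=(-2,\;2-2^{-1/2},\;2+2^{-1/2},\;1).$$
*For all sufficiently small $\epsilon$, every $\tau$ and every ordering, $N_{\rm loc}\ge c(\tau^{-1}+\tau\epsilon^{-2/3})$.*

*Proof.* List components as in the statement, and put $D=D_{(2,2)}$ and $\xi=(1,-1)/\sqrt2$. Then
$$\mathbf g=(0,1,1,1)+(-2,1,1,0)+D^T\xi.$$
By (4.4), $\bar{\mathbf u}=(0,1,1,1)$, and by (4.5), $\mathbf u^*\to\bar{\mathbf u}$ as $\epsilon\to0$.

Let $s=\phi(D\mathbf u^*)$, which tends to zero, and let $\nu=\nu(D\mathbf u^*)$. The two differences involving $u^*_{11}$ tend to $1$, so $\nabla V(\mathbf u^*)=0$ reads
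$$\mathbf u^*-\bar{\mathbf u}=D^T(\xi-\nu)+\mathcal O(\epsilon).$$
Apply $D$ and use $DD^T\xi=\xi$. This gives $(sI+DD^T)\nu=\xi+\mathcal O(\epsilon)$, so $\nu=\xi/(1+s)+\mathcal O(\epsilon)$. Since $\epsilon\le s^2$,
$$\epsilon/s^2=1-|\nu|^2=2s+\mathcal O(s^2).$$
Hence $s\sim(\epsilon/2)^{1/3}$. Moreover, (2.1) gives
$$A=s^{-1}\mathbf m\mathbf m^T+\mathcal O(1),\qquad\mathbf m=(0,-1,-1,2)/\sqrt2.$$

Now number the pixels in sweep order, and let $i<j<l$ index the non-zero entries of $\mathbf m$. The vectors
$$\mathbf v=\mathbf e_i/m_i-\mathbf e_j/m_j,\qquad\mathbf v'=\mathbf e_j/m_j-\mathbf e_l/m_l$$
are orthogonal to $\mathbf m$, so their $A$-norms are bounded. On the other hand, $\mathbf v^TK\mathbf v'=-1/s+\mathcal O(1)$. The skew-symmetric part of $H$ therefore has norm at least $c/s$. Its symmetric part has norm at most $2/\tau$, so
$$\sum_\zeta\operatorname{Re}(\zeta^2)=\operatorname{tr}H^2\le\frac{16}{\tau^2}-\frac c{s^2}.$$

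If $\tau\ge Cs$ with $C$ large enough, some $\zeta$ has $|\operatorname{Im}\zeta|\ge c/s$, and (4.2) gives $N_{\rm loc}\ge c\tau/s^2$. Otherwise $\tau/s^2\le C/\tau$. In both cases, (4.3) completes the proof. ∎

***Remark:*** The exponent $1/3$ depends on the choice of smoothing. The $\mathcal C^2$ function $|x|-\delta\log(1+|x|/\delta)$ has Hessian eigenvalues $1/s$ and $\delta/s^2$, where $s=\delta+|x|$. For this smoothing, the proof of Lemma 3 gives $N_{\rm loc}\le C(1/\tau+\tau/\delta)$. The asymptotic exponent is then at most $1/4$ for every image.

## 5 Dependence on the starting point

It remains to show that the term $\tau\sqrt E/\epsilon$ is necessary. The example is a row of three pixels, for which every ordering is consistent in the sense of [19], so the obstruction is nonlinear. As the pixels move together towards the minimizer, they excite an oscillation in which the outer two exchange values. This oscillation almost stops the common motion.

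**Theorem 5.** *On the $3\times1$ grid, let $\mathbf g=(\frac12,-1,\frac12)$. There is an absolute constant $c_0\in(0,1)$ such that, if*
$$E\le c_0,\qquad\epsilon\le c_0E,\qquad\epsilon\le c_0\tau^2\sqrt E,$$
*then for every ordering there is a starting point with $0<E_0\le E$ from which halving the gap takes at least $c\tau\sqrt E/\epsilon$ sweeps.*

*Proof.* The hypotheses say that the three parameters
$$h=E^{1/4},\qquad\sigma=\delta/h^2,\qquad\gamma=\delta/(\tau h)$$
are small. All estimates below are uniform in them. We first use the ordering $(1,3,2)$.

*Step 1: coordinates.* Let $\varphi(t)=\sqrt{1+t^2}$. The minimizer is $\mathbf u^*=\frac13\delta t_\delta(1,-2,1)$, where $\varphi'(t_\delta)+\delta t_\delta/3=1/2$. The function $\delta\mapsto t_\delta$ is smooth near zero, with $t_0=1/\sqrt3$. Define
$$\Psi(a)=h^{-2}\big(\varphi(t_\delta+ha)-\varphi(t_\delta)-\varphi'(t_\delta)ha\big),\qquad\delta=\sigma h^2.$$
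This extends smoothly to $h=0$ and $\sigma=0$. Its divided differences are
$$\Psi[a,a']=\kappa(a+a')-\kappa\theta h(a^2+aa'+a'^2)+\mathcal O(h^2),$$
where $\kappa=\varphi''(t_0)/2>0$ and $\theta=-\varphi'''(t_0)/(3\varphi''(t_0))=\sqrt3/4$.

Write $\mathbf d=\mathbf u-\mathbf u^*$ as
$$d_2=-h^2Z,\qquad d_1-d_2=\delta ha,\qquad d_3-d_2=\delta hb.$$
The relative gap $w=(V(\mathbf u)-V(\mathbf u^*))/E$ is
$$w=\tfrac12\big(Z^2+(Z-\sigma ha)^2+(Z-\sigma hb)^2\big)+\sigma\big(\Psi(a)+\Psi(b)\big).$$
For $(a,b)$ in a fixed bounded set and $w\in[\frac14,2]$, this determines $Z$ near $\sqrt{2w/3}$ as a smooth function of $(a,b,w,h,\sigma)$. We use the coordinates $w$ and
$$X=(P,Y)=\Big(-\frac{a+b}2,\ \frac{a-b}2\Big).$$

*Step 2: one sweep.* The update of pixel 1 replaces $a$ by the solution $a'$ of
$$\Psi[a,a']=hZ-h\gamma(a'-a)-\tfrac12\sigma h^2(a+a'). \tag{5.1}$$
The update of pixel 3 gives $b'$ in the same way. Pixel 2 then increases by $\delta hS$, where
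$$\Psi[a',a'-S]+\Psi[b',b'-S]=-hZ+h\gamma S+\tfrac12\sigma h^2S. \tag{5.2}$$
By the implicit function theorem, the solutions are smooth in all variables and parameters, including at $h=0$.

After each sweep, we exchange pixels 1 and 3. This preserves $V$ and commutes with the sweep, so the gaps $E_k$ are unaffected. The new values of $(a,b)$ are $(b'-S,a'-S)$.

Expanding (5.1) gives
$$a'=-a+h\big(Z/\kappa+\theta a^2+2\gamma a/\kappa\big)+\mathcal O(h^2),$$
and likewise for $b'$. Since $S=2P+\mathcal O(h)$, equation (5.2) gives
$$2\kappa(a'+b'-S)=h\big(-Z+2\gamma P+2\kappa\theta(P^2+3Y^2)\big)+\mathcal O(h^2).$$
Combining these with (2.3), one sweep takes the form
$$X^+=X+h\mathcal F(X,w),\qquad w^+=w-h\gamma\sigma\,\mathcal G(X,w). \tag{5.3}$$
Here $\mathcal F$ and $\mathcal G=(a'-a)^2+(b'-b)^2+S^2$ are smooth in all variables and parameters, and
$$\mathcal F=\Big(\frac{3Z}{2\kappa}-2\theta Y^2-\frac{3\gamma}\kappa P,\ \ \Big(2\theta P-\frac{2\gamma}\kappa\Big)Y\Big)+\mathcal O(h). \tag{5.4}$$

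*Step 3: an attracting oscillation.* At $h=\sigma=\gamma=0$, the map $\mathcal F(\cdot,w)$ vanishes at $X_0(w)=(0,Y_0)$, where $Y_0=\sqrt{3Z/(4\kappa\theta)}$. Its Jacobian there is
$$\begin{pmatrix}0&-4\theta Y_0\\2\theta Y_0&0\end{pmatrix}.$$
For small parameters, $\mathcal F(\cdot,w)$ therefore has a unique zero $\bar X(w)$ within a fixed small distance of $X_0(w)$. This zero depends smoothly on $w$ and the parameters. Its Jacobian $J(w)$ has eigenvalues $\mu,\bar\mu$, with $\operatorname{Im}\mu\ge c$. We have
$$|1+h\mu|^2=\det(I+hJ)=1+h\Delta,\qquad\Delta=\operatorname{tr}J+h\det J.$$

We claim that $\Delta=0$ when $\gamma=0$ and $h,\sigma>0$. This follows from a standard argument for reversible maps [9]. When $\gamma=0$, equations (5.1) and (5.2) say that the divided difference of $V$ between the old and new points vanishes. This condition is symmetric in the two points, preserves $w$, and has a unique solution. For fixed $w$, the sweep is thus a composition $\mathcal R_2\mathcal R_1$ of involutions. Here $\mathcal R_1$ updates and exchanges the outer pixels, and $\mathcal R_2$ updates the middle one.

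Both involutions are $\mathcal C^1$-close to $(P,Y)\mapsto(-P,Y)$, which fixes $X_0$. The point $\mathcal R_1\bar X=\mathcal R_2\bar X$ is a fixed point of the sweep near $X_0$, so it equals $\bar X$. The derivatives of $\mathcal R_1$ and $\mathcal R_2$ at $\bar X$ are then linear involutions, each with determinant $-1$. Hence $\det(I+hJ)=1$, as claimed.

At $h=\sigma=0$, (5.4) gives $\Delta=-3\gamma/\kappa$. By continuity, $\partial_\gamma\Delta\le-2/\kappa$ for all small parameters. Integrating from $\gamma=0$ gives $\Delta\le-2\gamma/\kappa$, and so
$$|1+h\mu|\le1-h\gamma/\kappa. \tag{5.5}$$

*Step 4: following the oscillation as $w$ decreases.* Put $\eta=\gamma\sigma$ and
$$\chi=X-\bar X(w)+\eta\,J(w)^{-1}\bar X'(w)\,\mathcal G(\bar X(w),w).$$
The row vector $l(w)=(J_{21},\mu-J_{11})$ is smooth and satisfies $lJ=\mu l$. Since $J_{21}$ and $\operatorname{Im}\mu$ are bounded away from zero, $|l(w)\chi|$ is comparable to $|\chi|$ for real $\chi$.

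Suppose that $w\in[\frac13,1]$ and $|l(w)\chi|\le\eta$. Taylor expansion and (5.3) give
$$\begin{aligned}
h\mathcal F(X,w)&=hJ\chi-h\eta\,\bar X'\mathcal G(\bar X,w)+\mathcal O(h\eta^2),\\
\bar X(w^+)-\bar X(w)&=-h\eta\,\bar X'\mathcal G(\bar X,w)+\mathcal O(h\eta^2).
\end{aligned}$$
The last term in the definition of $\chi$ changes by $\mathcal O(h\eta^2)$. Hence $\chi^+=(I+hJ)\chi+\mathcal O(h\eta^2)$. Since $l(w^+)-l(w)=\mathcal O(h\eta)$, (5.5) gives
$$|l(w^+)\chi^+|\le\big(1-h\gamma/\kappa+Ch\gamma\sigma\big)\eta\le\eta$$
when $\sigma$ is small.

Start at $w=1$ and $\chi=0$. By induction, as long as $w\ge\frac13$, each sweep reduces $w$ by at most
$$Ch\gamma\sigma=\frac{C\epsilon}{\tau\sqrt E}.$$
This proves the theorem for the ordering $(1,3,2)$.

The updates of pixels 1 and 3 commute, so the same holds for $(3,1,2)$. Every other ordering is a cyclic shift of one of these two. For such an ordering, start one or two pixel updates later on the same trajectory. The initial gap is at most $E$, and the gap after $k$ sweeps is at least the original $E_{k+1}$. This changes only the constant. ∎

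***Remark:*** For this image, (4.4) holds with $\bar{\mathbf u}=0$ and $|\xi_p|\le\frac12$. By the proof of Theorem 3, the asymptotically best time step has order $\epsilon^{1/4}$. With that step and $E=c_0$, a single halving can take of the order of $\epsilon^{-3/4}$ sweeps, more than gradient descent needs.

*Proof of Theorem 1.* The upper bound was obtained from Theorem 2. By (4.1) and Theorem 4,
$$N\ge c(\tau^{-1}+\tau\epsilon^{-2/3}). \tag{5.6}$$
With $E'=\min\{E,c_0\}$, it remains to show that $N\ge c\tau\sqrt{E'}/\epsilon$. If $\epsilon>c_0E'$, then $\tau\sqrt{E'}/\epsilon\le C\tau\epsilon^{-1/2}$. If $\epsilon>c_0\tau^2\sqrt{E'}$, then $\tau\sqrt{E'}/\epsilon\le C/\tau$. In both cases, (5.6) suffices. Otherwise, Theorem 5 applies with $E'$ in place of $E$. ∎

## 6 Conclusion

We have determined, up to absolute constants, the worst-case halving time of the Itoh–Abe scheme for smoothed TV denoising. With the best fixed time step, its order is $\epsilon^{-1/2}$ at gaps of order one and $\epsilon^{-1/3}$ at gaps below $\epsilon^{2/3}$. For almost every fixed image, the asymptotic cost is $\mathcal O(\epsilon^{-1/4})$. The formula suggests increasing the time step like $E^{-1/4}$ as the gap $E$ falls, from $\epsilon^{1/2}$ to $\epsilon^{1/3}$.

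Two questions remain. Our lower bounds concern a fixed time step, and do not exclude a further gain from steps that change at every sweep, as in the adaptive algorithm of [14]. Also, Lemmas 1 and 2 rely on convexity, so the corresponding exponents for Euler's elastica with positive curvature weight are open.
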